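\documentclass[11pt,a4paper]{article}

\usepackage{geometry}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\mm}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\rt}{\mathrm{t}}
\newcommand{\mse}{\mathrm{MSE}}
\newcommand{\eps}{\varepsilon}
\newcommand{\what}{\widehat}
\newcommand{\wtid}{\widetilde}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}

\title{Minimax Weingarten Map and Curvature Estimation\\ on Manifolds of Arbitrary Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

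\begin{document}

\maketitle

\begin{abstract}
We determine the minimax mean square error for estimating the Weingarten map of an $m$-dimensional submanifold at a point from $n$ random samples. A single formula covers the smoothness classes from $C^3$ to real analytic, with arbitrary bounded errors in the observed positions and tangent planes. It is attained by a weighted least-squares estimator that does not know the smoothness. From exact positions alone, the mean square error is of order $n^{-2(k-2)/m}$ for $C^k$ manifolds, smaller than every power of $1/n$ for smooth manifolds, and $\exp(-\Theta(n^{1/m}))$ for analytic manifolds. This improves the rate $n^{-4/(m+4)}$ that Cao, Li, Sun, Assadi and Zhang obtained with exact normals, and the bounds of Aamari and Levrard.
\end{abstract}

\section{Introduction}

The Weingarten map, or equivalently the second fundamental form, describes how a submanifold $\mm\subseteq\R^d$ bends. Mean, principal and sectional curvatures are all functions of it. Recovering it from a point cloud is therefore a basic task of geometric inference. This paper asks how accurately the task can be done, given the number of points, the smoothness of the manifold and the precision of the measurements.

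Our starting point is the work of Cao, Li, Sun, Assadi and Zhang \cite{cao}, who regress increments of a normal vector field on increments of position. They consider a smooth $m$-dimensional manifold with a smooth positive sampling density, and they assume that the tangent space and the normal field are given exactly. Their main theorem bounds the mean square error (MSE) at a point by $O(h^4)+O(1/(nh^m))$ for bandwidth $h$. The best choice of $h$ in this bound gives $O(n^{-4/(m+4)})$.

The sharpest earlier rates known to us are those of Aamari and Levrard \cite{AL}. On $C^k$ manifolds with $k$ known, a nonconvex local polynomial fit has error $O((\log n/n)^{(k-2)/m})$ from exact positions, and the minimax error is at least of order $n^{-(k-2)/m}$. Earlier, Cazals and Pouget \cite{CP} studied polynomial fits of fixed degree over a plane that need not be tangent. Buet, Leonardi and Masnou \cite{BLM} approximate curvature through varifolds. More recently, L\^e \cite{Le} built consistent estimators from kernel moments, and Chen, Li and Yao \cite{CLY} treated Gaussian noise through derivatives of the density. All these methods have a fixed order of accuracy. They leave open the optimal rate for infinitely smooth manifolds, which is the setting of \cite{cao}, and they do not say how much the given normals are worth.

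\subsection{Our Contribution}

Suppose that $\mm$ is locally the graph of a map whose $k$-th derivative is bounded by $k!R_k^{k-1}$, where $1=R_2\le R_3\le\cdots\le\infty$ is any sequence with $R_3<\infty$. Suppose that the sampling density is at least $f_0$ there. Positions are observed with error at most $\delta$, and tangent planes with error at most $\eps$. The model of \cite{cao} corresponds to $\delta=\eps=0$, and a bare point cloud to $\eps=\infty$. Put
\begin{equation}\label{rate}
\begin{gathered}
\rho(h)=\inf_{k\ge3}k!\,R_k^{k-1}h^{k-2},\qquad
\nu(h)=\min\Big\{\frac{\delta}{h^2},\frac{\delta+\eps}{h}\Big\},\\
\Psi(t)=\min\Big\{1,\ \inf_{h\ge t}\big[\rho(h)+\nu(h)\big]\Big\},\qquad t_n=(nf_0)^{-1/m}.
\end{gathered}
\end{equation}
Theorems \ref{upper} and \ref{lower} show that, for $1/n\le f_0\le(2\pi)^{-m}/4$,
\[
c\,\Psi(c\,t_n)^2\ \le\ \text{minimax MSE}\ \le\ C\,\Psi(C\,t_n)^2 ,
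\]
with constants that depend on $m$ only. The upper bound is attained by one estimator, built from linear least squares, that does not use the sequence $(R_k)$. There are four main consequences.

\begin{enumerate}
\item Under the hypotheses of \cite{cao}, the rate $n^{-4/(m+4)}$ can be replaced by $O(n^{-a})$ for every $a$. Neither the tangent space nor the normal field is needed.
\item With exact positions, the minimax MSE is $\exp(-\Theta(n^{1/(m\alpha)}))$ on Gevrey classes of order $\alpha\ge1$. The case $\alpha=1$ is that of analytic manifolds.
\item With exact positions, it is of order $n^{-2(k-2)/m}$ on $C^k$ classes. This closes the logarithmic gap in \cite{AL} at a point, without knowledge of $k$.
\item When positions are exact, exact normals affect only the constants. When positions are inexact, normals can change the exponent, and $\nu$ says when they do.
\end{enumerate}

The estimator fits polynomials whose degree is as large as a constant times $n^{1/m}$. The difficulty is to show that such a fit is stable at the base point, although a random cloud has holes and its points may have been moved. This is the content of Lemma \ref{sampling}.

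\paragraph{Outlines} Section \ref{method} defines the estimator. Section \ref{convergence} contains the model, the upper and lower bounds, the explicit rates and a comparison with earlier results. Section \ref{applications} treats curvature and estimation at all sample points, and Section \ref{discussion} lists limitations. Facts about charts and polynomials are collected in two appendices.

\section{Algorithm Description}\label{method}

We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of tensors, $\|\cdot\|$ for the operator norm, and $\|F\|_X=\sup_X|F|$. Closed balls are denoted by $B(x,s)$, and $B_s=B(0,s)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $m$ and may change from line to line.

Let $\mm\subseteq\R^d$ have dimension $1\le m<d$, and let $\Pi_x$ be the orthogonal projector onto $T_x\mm$. Fix $p\in\mm$, with second fundamental form $\mathrm{II}$. We estimate the tensor
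\[
A:\R^d\times\R^d\to\R^d,\qquad A(v,w)=\mathrm{II}(\Pi_pv,\Pi_pw).
\]
In an orthonormal tangent basis $(e_a)$, the Weingarten map $A_\xi$ of a normal vector $\xi$ has entries $\langle A(e_a,e_b),\xi\rangle$. An estimator $\what A$ thus yields every $A_\xi$ with Frobenius error at most $|\xi|\,|\what A-A|$.

The tensor $A$ can be read off from any chart. For $G\in\R^{d\times m}$ of rank $m$ and a bilinear map $H:\R^m\times\R^m\to\R^d$, put $G^+=(G^\rt G)^{-1}G^\rt$ and
\[
\cA(G,H)(v,w)=(I-GG^+)\,H(G^+v,G^+w).
\]

\begin{prop}\label{jet}
If $\varphi$ is a local parametrization of $\mm$ with $\varphi(0)=p$, then $A=\cA(D\varphi(0),D^2\varphi(0))$. If $E\in\R^{d\times m}$ has orthonormal columns and $E^\rt G=E^\rt G'=I$, then
\[
|\cA(G',H')-\cA(G,H)|\le|H'-H|+6|H|\,|G'-G|.
\]
\end{prop}

\begin{proof}
For $G=D\varphi(0)$ we have $GG^+=\Pi_p$ and $\mathrm{II}(Ga,Gb)=(I-\Pi_p)D^2\varphi(0)(a,b)$. This gives the first claim.

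On the convex set $\{E^\rt G=I\}$ we have $|Ga|\ge|a|$, so $G^+$ and $(G^\rt G)^{-1}$ have operator norm at most $1$. The derivative of $G^+$ in a direction $X$ is $-G^+XG^++(G^\rt G)^{-1}X^\rt(I-GG^+)$. That of $GG^+$ is $Y+Y^\rt$, where $Y=(I-GG^+)XG^+$. Both maps are therefore $2$-Lipschitz on this set. Replace $H'$ by $H$, and then change the three remaining factors one at a time.
\end{proof}

The input consists of $p$, $m$, $f_0$, $\delta$, $\eps$, approximate positions $y_1,\dots,y_n$ and, if $\eps<\infty$, approximate tangent projectors $\wtid\Pi_1,\dots,\wtid\Pi_n$. The algorithm uses constants $\gamma,r\in(0,1)$ and $C_0>1$, which depend only on $m$ and are fixed in Section \ref{msesection}. The candidate degrees are
\[
\cN=\big\{N\in\{2,4,8,\dots\}:\ \gamma/N\ge C_0\max(t_n,\delta)\big\},\qquad N_0=\max\cN .
\]

\textbf{Thinning}: Put $z_i=(y_i-p)/r$ and discard the points with $|z_i|>1$. For each $N\in\cN$, select greedily a maximal set $I_N$ of remaining indices whose points $z_i$ are at mutual distance at least $\gamma/N$.

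\textbf{Local PCA}: Let the columns of $E\in\R^{d\times m}$ be $m$ leading orthonormal eigenvectors of $\sum_{i\in I_{N_0}}z_iz_i^\rt$. Put $u_i=E^\rt z_i$. As in \cite{CP}, this frame only serves as a system of coordinates and need not converge to a tangent frame.

\textbf{Weighted Least Squares}: Let $\cQ_N$ be the space of real polynomials on $\R^m$ of degree at most $N$ in each variable, and let $\bb(u)$ be the column of its monomials. For $i\in I_N$ put
\[
\omega_i=(1+N|u_i|)^{-2m},\qquad
w_i(u)=\omega_i\,\bb(u)^\rt\Big(\sum_{j\in I_N}\omega_j\bb(u_j)\bb(u_j)^\rt\Big)^{-1}\bb(u_i).
\]
For data $(\zeta_i)$, the polynomial $\sum_i\zeta_iw_i$ minimizes $\sum_i\omega_i(\zeta_i-P(u_i))^2$ over $P\in\cQ_N$. Define a $d\times m$ matrix of polynomials by
\begin{equation}\label{fit}
\what G_N(u)=
\begin{cases}
\sum_{i\in I_N}z_i\,Dw_i(u)&\text{if }\delta N\le\delta+\eps,\\[3pt]
\sum_{i\in I_N}\wtid G_i\,w_i(u)&\text{otherwise,}
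\end{cases}
\qquad \wtid G_i=\wtid\Pi_iE(E^\rt\wtid\Pi_iE)^{-1}.
\end{equation}
The first line fits positions. The second fits tangent planes, and is a high-degree analogue of the regression in \cite{cao}. In both cases $E^\rt\what G_N=I$, because the fit reproduces affine functions. Put $J_N=(\what G_N(0),D\what G_N(0))$.

\textbf{Degree Selection}: We use Lepski's rule \cite{Lepski}, with thresholds computed from the weights:
\[
\Lambda=\max_{N\in\cN}\ \max_{0\le j\le2}\ N^{-j}\sum_{i\in I_N}|D^jw_i(0)|,\qquad V_N=C_0\Lambda\,\nu(1/N).
\]
Note that $\Lambda\ge1$, since $\sum_iw_i=1$. Let $\what N$ be the smallest $N\in\cN$ such that $|J_N-J_{N'}|\le4V_{N'}$ for all $N'\ge N$ in $\cN$. The output $\what A$ is the projection of $r^{-1}\cA(J_{\what N})$ onto the Frobenius ball of radius $2m$. If $\cN$ is empty or one of the inverses does not exist, we set $\what A=0$.

\begin{remark}
If $\delta=0$, the tangent data are never used and $J_{\what N}=J_{N_0}$. The estimate then comes in closed form from one PCA and one linear system. In all cases the number of arithmetic operations is polynomial in $n$ and $d$.
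\end{remark}

\section{Convergence Rate}\label{convergence}

\subsection{Statistical Modeling}

Let $\bR=(R_k)_{k\ge2}$ satisfy $1=R_2\le R_3\le\cdots\le\infty$ and $R_3<\infty$. Let $f_0>0$. The class $\cP(\bR,f_0)$ consists of the pairs $(\mm,\mu)$, where $\mm$ is an $m$-dimensional $C^3$ submanifold through $p$ and $\mu$ is a probability measure on $\mm$, with the following properties. We write $T=T_p\mm$.

\begin{itemize}
\item[(A1)] Inside the open unit ball around $p$, the manifold coincides with a graph $\{p+v+g(v):v\in T,\ |v|\le1\}$. Here $g$ takes values in $T^\perp$, $g(0)=0$ and $Dg(0)=0$. Whenever $R_k<\infty$, the map $g$ is $C^k$ and $\|D^kg\|\le k!R_k^{k-1}$.
\item[(A2)] Inside the same ball, $\mu$ is at least $f_0$ times the volume measure of $\mm$.
\end{itemize}

The normalization $R_2=1$ fixes the unit of length, and it gives $|A|\le2m$. Every embedded $C^k$ or $C^\infty$ submanifold satisfies (A1) after a dilation, with $R_j$ finite up to its order of smoothness. Analytic manifolds correspond to bounded sequences. No smoothness or upper bound is required of the density.

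Let $x_1,\dots,x_n$ be independent with law $\mu$. We observe points $y_i$ and matrices $\wtid\Pi_i$ such that
\begin{equation}\label{errors}
|y_i-x_i|\le\delta,\qquad|\wtid\Pi_i-\Pi_{x_i}|\le\eps ,
\end{equation}
where $\delta\in[0,\infty)$ and $\eps\in[0,\infty]$. The errors may depend on $(\mm,\mu)$ and on the whole sample. We put
\[
\mse=\EE|\what A-A|^2,\qquad \mathfrak R=\inf_{\what A}\ \sup\ \mse^{1/2}.
\]
The infimum is over all estimators. The supremum is over $\cP(\bR,f_0)$ and over all errors that obey \eqref{errors}.

In \eqref{rate}, the functions $\rho$ and $\Psi$ are nondecreasing and $\nu$ is nonincreasing. Since $R_k\ge1$ and $x^k/k!\le e^x$, we also have
\begin{equation}\label{elementary}
\rho(h)\ge e^{-1/h}\quad(0<h\le1),\qquad\rho(1)\ge1,\qquad\nu(h/a)\le a^2\nu(h)\quad(a\ge1).
\end{equation}

\subsection{Mean Square Error}\label{msesection}

Randomness enters the proof through a single integer $S$, which measures the holes in the sample and discounts those far from $p$. All other estimates are deterministic.

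Until Theorem \ref{upper} we assume $\cN\ne\emptyset$. The constants are chosen in order: first $\gamma$ small, then $r$ small, then $C_0$ large. Each lemma is understood with this convention. In particular we take $C_0\ge20/r^2$. With $\eta_0=\gamma/N_0$ and $\bar\delta=\delta/r$, this gives
\begin{equation}\label{smallnoise}
\bar\delta\le r\eta_0/20 .
\end{equation}
Put $\bar g(v)=g(rv)/r$ and $\bar x_i=(x_i-p)/r$. Then $|\bar g(v)|\le r|v|^2$, $\|D\bar g(v)\|\le2r|v|$ and $|z_i-\bar x_i|\le\bar\delta$. If $|x_i-p|<1$, write $\bar x_i=v_i+\bar g(v_i)$ with $v_i\in T$. This applies to every point that is not discarded, and such a point has $|v_i|\le2$.

Call $E\in\R^{d\times m}$ \emph{admissible} if its columns are orthonormal and $\|(I-EE^\rt)\Pi_p\|\le1/10$. The first lemma says that admissible coordinates preserve the smoothness class. It is proved in Appendix \ref{appchart}.

\begin{lemma}\label{chart}
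Let $E$ be admissible and $\Phi(v)=E^\rt(v+\bar g(v))$. For $|v|,|v'|\le4\sqrt m$,
\begin{equation}\label{bilip}
0.9|v-v'|\le|\Phi(v)-\Phi(v')|\le|v+\bar g(v)-v'-\bar g(v')|\le1.1|v-v'|.
\end{equation}
The map $\varphi=(\mathrm{id}+\bar g)\circ\Phi^{-1}$ is defined on $B_{3\sqrt m}$, where $\|D\varphi\|\le2$ and $|D^2\varphi|\le C$. For each $N\in\cN$ there is a map $Q$ with components in $\cQ_N$ such that
\begin{equation}\label{approx}
\|D^j(\varphi-Q)\|_{B_1}\le CN^{j-2}\rho(18/N),\qquad j=0,1,2.
\end{equation}
\end{lemma}

Identify $T$ with $\R^m$ and tile it by the cells $\eta_0(q+[-\frac12,\frac12)^m)$, $q\in\mathbb Z^m$. A cell is \emph{occupied} if it contains some $v_i$. The \emph{block} $(q,l)$ is the union of the $(2l+1)^m$ cells whose indices are within $l$ of $q$ in the maximum norm. A block is \emph{bad} if it lies in $B_1$ and at least half of its cells are unoccupied. Let $S$ be the least positive integer such that no block with $l\ge S+\log(1+|q|)$ is bad.

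\begin{lemma}\label{holes}
If $\lambda\ge m+1$ and $nf_0(r\eta_0)^m\ge2\lambda+2$, then $\PP(S>j)\le Ce^{-\lambda j}$ for all integers $j\ge1$.
\end{lemma}

\begin{proof}
By (A2), the part of $\mm$ corresponding to a cell in $B_1$ has probability at least $f_0(r\eta_0)^m$. A union bound over subsets shows that a block of $K=(2l+1)^m$ cells is bad with probability at most $2^Ke^{-(\lambda+1)K}\le e^{-\lambda l}$. Hence
\[
\PP(S>j)\le\sum_{q\in\mathbb Z^m}\ \sum_{l\ge j+\log(1+|q|)}e^{-\lambda l}\le2e^{-\lambda j}\sum_{q\in\mathbb Z^m}(1+|q|)^{-m-1}.\qedhere
\]
\end{proof}

Next we pass from cells to the thinned clouds. The conclusion holds for all admissible frames at once, so the sample need not be split.

\begin{lemma}\label{nets}
Let $c_1=\frac12(48\sqrt m)^{-m}$, and let $C_1$ be large enough in terms of $m$ alone. Let $E$ be admissible, $N\in\cN$ and $\eta=\gamma/N$. Then the points $u_i=E^\rt z_i$, $i\in I_N$, are at mutual distance at least $\eta/2$. Moreover, $B(x,s)$ contains at least $c_1(s/\eta)^m$ of them whenever
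\begin{equation}\label{radius}
|x|\le\tfrac12,\qquad C_1\big(S\eta_0+\eta\log(e+|x|/\eta)\big)\le s\le\tfrac14 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\bar\delta\le\eta/20$ by \eqref{smallnoise}. For distinct $i,j\in I_N$, inequality \eqref{bilip} gives $|u_i-u_j|\ge\frac{0.9}{1.1}(\eta-2\bar\delta)-2\bar\delta\ge\eta/2$.

Let $v=\Phi^{-1}(x)$, let $q$ be the index of its cell, and put $l=\lfloor s/(8\sqrt m\,\eta_0)\rfloor$. The function $\eta\mapsto\eta\log(e+|x|/\eta)$ is increasing and $\eta\ge\eta_0$. So \eqref{radius} implies $s/\eta_0\ge C_1(S+\log(e+|x|/\eta_0))$. Since $|q|\le|x|/(0.9\eta_0)+\sqrt m$, we get $l\ge S+\log(1+|q|)$ for large $C_1$. The block $(q,l)$ lies in $B(v,s/4)\subseteq B_{0.62}$. It is not bad, so at least $\frac12(s/(8\sqrt m\,\eta_0))^m$ of its cells are occupied.

Choose a point $v_i$ in each of these cells. It is not discarded, because $|z_i|\le1.1\cdot0.62+\bar\delta<1$. By maximality of $I_N$ there is $j\in I_N$ with $|z_j-z_i|\le\eta$, and then
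\[
|u_j-x|\le\eta+\bar\delta+1.1s/4\le s .
\]
Also $|v_i-v_j|\le2\eta$, so one index $j$ serves at most $(6\eta/\eta_0)^m$ cells. Dividing the two counts proves the claim.
\end{proof}

Let $c_2$ and $C_2$ be the constants that Proposition \ref{remez} of Appendix \ref{apppoly} attaches to $c_1$. We fix $C_1$ so that also $C_1\ge2/c_2$. None of these four constants depends on $\gamma$, $r$ or $C_0$.

\begin{lemma}\label{pca}
If $S\le N_0$, the frame $E$ produced by local PCA is admissible.
\end{lemma}

\begin{proof}
We have $S\eta_0\le\gamma$. Apply Lemma \ref{nets} to an orthonormal basis of $T$, with $N=N_0$, $x=0$ and $s=1/4$. It shows that the points $\Pi_pz_i$, $i\in I_{N_0}$, are $\eta_0/2$-separated, and that their number $K$ is at least $c_1(4\eta_0)^{-m}$.

Let $\theta\in T$ be a unit vector. Comparing volumes, at most $C\gamma\eta_0^{-m}$ of these points satisfy $|\langle z_i,\theta\rangle|\le\gamma$, with $C$ independent of $\gamma$. For small $\gamma$ this number is at most $K/2$. Hence $\sum_i\langle z_i,\theta\rangle^2\ge K\gamma^2/2$.

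On the other hand, $|(I-\Pi_p)z_i|\le4r+\bar\delta\le5r$. Put $Y=I-EE^\rt$. PCA minimizes the sum of squared distances to an $m$-dimensional subspace, so $\sum_i|Yz_i|^2\le25r^2K$. It follows that $\sum_i|Y\Pi_pz_i|^2\le100r^2K$. Take for $\theta$ a leading right singular vector of $Y|_T$. Then
\[
\|Y\Pi_p\|^2K\gamma^2/2\le\|Y\Pi_p\|^2\sum_i\langle z_i,\theta\rangle^2\le100r^2K .
\]
It suffices to take $r\le\gamma/150$.
\end{proof}

We come to the main estimate. The constant in it does not grow with the degree.

\begin{lemma}\label{sampling}
There is $C_3$, independent of $r$ and $C_0$, with the following property. If $S\le N_0$, then for all $N\in\cN$ and $P\in\cQ_N$,
\begin{equation}\label{samplingineq}
\max_{0\le j\le2}N^{-j}|D^jP(0)|\le e^{C_3S}\max_{i\in I_N}\sqrt{\omega_i}\,|P(u_i)| .
\end{equation}
Furthermore, the polynomials $w_i$ are well defined and $\Lambda\le Ce^{C_3S}$.
\end{lemma}

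\begin{proof}
Let $P\ne0$ and $\eta=\gamma/N$. We multiply $P$ by a polynomial weight and work near the point where the product is largest.

\emph{The weight.} Put
\[
W(u)=\frac{\sin((N+1)\arcsin|u|)}{(N+1)|u|}.
\]
Since $N$ is even, the numerator is, up to sign, the odd Chebyshev polynomial of degree $N+1$ in $|u|$. So $W$ is an even polynomial in $u$ of total degree $N$, with $W(0)=1$. On $B_1$ we have $|W(u)|\le\min\{1,1/(N|u|)\}\le2/(1+N|u|)$. Set
\[
b=\lceil\log C_2\rceil,\qquad L=(2m+b)N,\qquad P_1=PW^{m+b},\qquad F=P_1\,(1-|u|^2)^{20L}.
\]
The total degrees of $P_1$ and $F$ are at most $L$ and $41L$. For $\frac12\le|u|\le1$, Proposition \ref{bernstein} gives
\[
|F(u)|\le(3/4)^{20L}e^{4L}\|P_1\|_{B_{1/4}}\le\big(e^4(4/5)^{20}\big)^L\|F\|_{B_1}<\|F\|_{B_1}.
\]
Thus $\|F\|_{B_1}=|F(x)|$ for some $x\in B_{1/2}$.

\emph{Reduction of the degree.} Put
\[
X=e+|x|/\eta,\qquad\ell=S\eta_0/\eta+\log X\ge1,\qquad s=C_1\eta\ell,\qquad\kappa=\lceil\ell\rceil .
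\]
For small $\gamma$ we have $s\le C_1(\gamma+\gamma\log(e+1/\gamma))\le1/4$, so \eqref{radius} holds. Also $\kappa\le2\ell\le c_2s/\eta$. Let $F_\kappa$ be the Taylor polynomial of $F$ at $x$ of total degree $\kappa-1$. We have $Ls/\kappa\le(2m+b)C_1\gamma$. Taylor's formula, Proposition \ref{bernstein} and $\kappa!\ge(\kappa/e)^\kappa$ therefore give, for small $\gamma$,
\[
\|F-F_\kappa\|_{B(x,s)}\le\Big(\frac{11e\cdot41Ls}{\kappa}\Big)^\kappa\|F\|_{B_1}\le(2C_2)^{-\kappa}\|F\|_{B_1}.
\]
By Lemma \ref{nets} and Proposition \ref{remez}, there is $i\in I_N$ with $u_i\in B(x,s)$ and
\[
\|F\|_{B_1}=|F_\kappa(x)|\le C_2^\kappa|F_\kappa(u_i)|\le C_2^\kappa|F(u_i)|+\tfrac12\|F\|_{B_1}.
\]
Since $\kappa\le S+1+\log X$, we obtain $\|F\|_{B_1}\le2C_2^{S+1}X^b|F(u_i)|$.

\emph{Removal of the weight.} From $|x-u_i|\le s$ we get $X\le e+|u_i|/\eta+C_1(S+\log X)$. As $C_1\log X\le X/2+C$, this implies $X\le CS(1+N|u_i|)$. The factor $X^b$ is now absorbed by the decay of $W^{m+b}$:
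\begin{equation}\label{Fbound}
\|F\|_{B_1}\le e^{CS}(1+N|u_i|)^{-m}|P(u_i)|=e^{CS}\sqrt{\omega_i}\,|P(u_i)| .
\end{equation}
Write $F=PY$. The polynomial $Y$ is even, and $\|Y\|_{B_1}=Y(0)=1$. Hence
\[
P(0)=F(0),\qquad DP(0)=DF(0),\qquad D^2P(0)=D^2F(0)-F(0)D^2Y(0).
\]
Proposition \ref{bernstein}, applied to $F$ and $Y$, now gives \eqref{samplingineq}.

\emph{The fit.} By \eqref{Fbound}, no nonzero $P\in\cQ_N$ vanishes at all the $u_i$. So the matrix in the definition of $w_i$ is invertible. The separation of the points gives
\[
\sum_{i\in I_N}\omega_i\le C\eta^{-m}\int_{\R^m}(1+N|u|)^{-2m}\,du\le C .
\]
For signs $\zeta_i=\pm1$, the fit $P=\sum_i\zeta_iw_i$ is an orthogonal projection of the data, so $\sum_i\omega_iP(u_i)^2\le\sum_i\omega_i\le C$. By \eqref{samplingineq}, $|\sum_i\zeta_iD^jw_i(0)|\le Ce^{C_3S}N^j$. Choosing the signs separately for each of the $m^j$ entries bounds $\Lambda$.
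\end{proof}

The error of the estimator can now be bounded in terms of $S$.

\begin{lemma}\label{oracle}
If $S\le N_0$, then $|\what A-A|\le Ce^{C_3S}\min_{N\in\cN}\big[\rho(18/N)+\nu(1/N)\big]$.
\end{lemma}

\begin{proof}
By Lemma \ref{pca}, we may apply Lemma \ref{chart} to the PCA frame. Put $J=(D\varphi(0),D^2\varphi(0))$. We first show that
\begin{equation}\label{fixeddegree}
|J_N-J|\le C\Lambda\,\nu(1/N)+C\Lambda\,\rho(18/N),
\end{equation}
with constants independent of $C_0$.

In the first case of \eqref{fit}, $\nu(1/N)=\delta N^2$. Since $\bar x_i=\varphi(E^\rt\bar x_i)$, we have $|z_i-\varphi(u_i)|\le3\bar\delta$. The fit reproduces $Q$, so
\begin{equation}\label{decomposition}
\sum_iz_iw_i-\varphi=\sum_i\big(z_i-\varphi(u_i)\big)w_i+\sum_i(\varphi-Q)(u_i)\,w_i+(Q-\varphi).
\end{equation}
Differentiating once and twice at $0$ and using \eqref{approx} gives \eqref{fixeddegree}.

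In the second case, $\nu(1/N)=(\delta+\eps)N$ and $\eps<\delta N\le\gamma/C_0\le1/20$. The matrix $G_i=D\varphi(E^\rt\bar x_i)$ satisfies $E^\rt G_i=I$ and $\Pi_{x_i}=G_iG_i^+$. Therefore
\[
E^\rt\Pi_{x_i}E=(G_i^\rt G_i)^{-1}\succeq I/4,\qquad G_i=\Pi_{x_i}E(E^\rt\Pi_{x_i}E)^{-1}.
\]
It follows that $\wtid G_i$ is well defined and $|\wtid G_i-G_i|\le C\eps$. Hence $|\wtid G_i-D\varphi(u_i)|\le C(\eps+\bar\delta)$. The entries of $DQ$ belong to $\cQ_N$, so \eqref{decomposition} holds with $\wtid G_i,D\varphi,DQ$ in place of $z_i,\varphi,Q$. Its value and first derivative at $0$ give \eqref{fixeddegree} again.

For large $C_0$ we thus have $|J_N-J|\le V_N+\beta_N$, where $\beta_N=C\Lambda\rho(18/N)$. Here $\beta_N$ is nonincreasing in $N$, and $V_{N/2}\le V_N\le4V_{N/2}$. If $\beta_{N_0}>V_{N_0}$, the selection rule gives $|J_{\what N}-J|\le5V_{N_0}+\beta_{N_0}\le6\min_N\beta_N$.

Otherwise let $N_*$ be the smallest degree with $\beta_{N_*}\le V_{N_*}$. For $N'\ge N_*$ we have $|J_{N_*}-J_{N'}|\le4V_{N'}$. So $\what N\le N_*$, and $|J_{\what N}-J|\le6V_{N_*}$. Now $V_{N_*}\le V_N$ for $N\ge N_*$, while $V_{N_*}\le4V_{N_*/2}\le4\beta_N$ for $N<N_*$. In all cases,
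\[
|J_{\what N}-J|\le24\min_{N\in\cN}(V_N+\beta_N).
\]
Finally, $p+r\varphi$ parametrizes $\mm$, so $A=r^{-1}\cA(J)$. Projection onto a ball that contains $A$ does not increase the error. Proposition \ref{jet} and Lemma \ref{sampling} complete the proof.
\end{proof}

It remains to integrate over $S$.

\begin{theorem}\label{upper}
There are constants $\gamma,r,C_0,C$, depending only on $m$, such that the estimator of Section \ref{method} satisfies
\[
\mse\le C\,\Psi\big(C(nf_0)^{-1/m}\big)^2
\]
for all $n$, $d$, $\bR$, $f_0$, $\delta$ and $\eps$, all $(\mm,\mu)\in\cP(\bR,f_0)$, and all errors that obey \eqref{errors}. The estimator does not depend on $\bR$.
\end{theorem}

\begin{proof}
Put $\lambda=\max\{m+1,2C_3+1\}$, and enlarge $C_0$ so that $(rC_0)^m\ge2\lambda+2$. If $\cN\ne\emptyset$, then $\eta_0\ge C_0t_n$. So Lemma \ref{holes} applies, and it gives $\EE e^{2C_3S}\le C$.

Let $C_*=36C_0/\gamma$ and $h\ge C_*t_n$. We always have $|\what A-A|\le4m$, so it suffices to prove $\mse\le C[\rho(h)+\nu(h)]^2$. This is immediate if $h\ge1$, because then $\rho(h)\ge1$. It is also immediate if $h\le\min\{1,C_*\delta\}$, because then $\nu(h)\ge\delta/h\ge1/C_*$.

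In the remaining case, $C_*\max(t_n,\delta)\le h<1$. The power of two $N$ in $[18/h,36/h)$ then belongs to $\cN$. It satisfies $\rho(18/N)\le\rho(h)$ and $\nu(1/N)\le36^2\nu(h)$. By Lemma \ref{oracle},
\[
\mse\le C\,\EE e^{2C_3S}\,[\rho(h)+\nu(h)]^2+16m^2\,\PP(S>N_0).
\]
By Lemma \ref{holes} and \eqref{elementary}, $\PP(S>N_0)\le Ce^{-N}\le Ce^{-2/h}\le C\rho(h)^2$.
\end{proof}

\subsection{Lower Bound}

In this subsection $1/n\le f_0\le(2\pi)^{-m}/4$. We take $p=0$ and work in $\R^{m+1}\subseteq\R^d$.

Let $\mm_0$ be a smooth closed hypersurface that coincides with the paraboloid $\{(u,|u|^2/2)\}$ at heights up to $10m$. Give it a probability measure $\mu_0$ with a smooth positive density, such that on the piece of the paraboloid above $[-\pi,\pi]^m$ the coordinate $u$ has Lebesgue density $3f_0$. This is possible because that piece then has mass at most $3/4$.

Fix a smooth $\chi:\R^m\to[0,1]$ that equals $1$ on $B_1$ and is supported in the interior of $B_2$. Given a smooth real function $g$, move each point $(u,|u|^2/2)$ with $|u|\le2$ to $(u,|u|^2/2+\chi(u)g(u))$. Let $(\mm_g,\mu_g)$ be the image of $(\mm_0,\mu_0)$.

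Let $0<h\le1$ and $0\le a\le\min\{1,\rho(h)\}$. We claim that $(\mm_g,\mu_g)\in\cP(\bR,f_0)$ whenever
\begin{equation}\label{band}
g(0)=0,\quad Dg(0)=0,\quad\|g\|_{\R^m}\le ah^2,\quad g\text{ has Fourier support in }B_{1/h}.
\end{equation}
Indeed, by Bernstein's inequality \cite[Chapter 11]{Boas}, a derivative in a unit direction multiplies the supremum of a function with this Fourier support by at most $1/h$. So $\|D^kg\|\le ah^{2-k}$. This is at most $1$ for $k=2$, and at most $k!R_k^{k-1}$ for $k\ge3$. Hence $|u|^2/2+g$ satisfies (A1). Its slope on $B_1$ is at most $2$, so the density there is at least $3f_0/\sqrt5$, which gives (A2).

Finally, put $\psi(u)=(u^1)^2\psi_0(u)$. Here $u^1$ is the first coordinate, and $\psi_0$ is a fixed real Schwartz function with $\psi_0(0)=1$ and Fourier support in $B_1$.

The first lemma concerns data without errors. Compactly supported bumps are not available in an analytic class. We use a Gaussian prior instead, together with a trace argument that is standard in average-case analysis \cite{Ritter}.

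\begin{lemma}\label{lowersample}
There is $h_1\in[ct_n,1]$ such that $\mathfrak R\ge c\min\{1,\rho(h_1)\}$.
\end{lemma}

\begin{proof}
Let $K=\lceil C/t_n\rceil$ and $L=(2K+1)^m$, with $C$ so large that $L\ge12(m+1)(2\pi)^mnf_0$. Put $h_1=1/((1+\sqrt m)K)$ and $a=\min\{1,\rho(h_1)\}$. Since $t_n\le1$, we have $h_1\ge ct_n$.

Let $\phi_1,\dots,\phi_L$ be a real basis of the trigonometric polynomials with frequencies in $\{-K,\dots,K\}^m$, orthonormal for the uniform probability on $[-\pi,\pi]^m$. Let $\zeta\in\R^L$ be a standard Gaussian vector. Then $Z=L^{-1/2}\sum_j\zeta_j\phi_j$ is a stationary periodic Gaussian field of variance $1$. The function $F(u)=\psi(Ku)Z(u)$ has Fourier support in $B_{1/h_1}$. By Fourier inversion and the Cauchy--Schwarz inequality,
\[
\EE\|F\|_{\R^m}^2\le CK^m\,\EE\int F^2=C\int\psi^2 .
\]
So there is $\tau=\tau(m)$ with $\PP(\|F\|_{\R^m}>\tau)\le1/6$. Put $g=ah_1^2F/\tau$. It satisfies \eqref{band} when $\|F\|_{\R^m}\le\tau$. For $\mm_g$, the last coordinate of $A(e_1,e_1)$ is
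\begin{equation}\label{target}
1+c_3aZ(0),\qquad c_3=\frac{2}{\tau(1+\sqrt m)^2}.
\end{equation}

Draw a sample from $\mu_0$, independently of $Z$, and move it to $\mm_g$. Let $u_1,\dots,u_{n'}$ be the coordinates of the points drawn on the paraboloid above $[-\pi,\pi]^m$. Given $n'$, they are independent and uniform, and $\EE n'=3(2\pi)^mnf_0$. Reveal the sample from $\mu_0$ and all the values $Z(u_i)$ and $DZ(u_i)$. These determine the exact positions and tangent planes on $\mm_g$.

Given this information, $\zeta$ is Gaussian, and its covariance is an orthogonal projector of rank at least $L-(m+1)n'$. The conditional variance $\Sigma(u)$ of $Z(u)$ therefore has average at least $1-(m+1)n'/L$ over the cube. The field and the points $u_i$ are invariant in law under translations of the torus, so $\EE\Sigma(u)$ does not depend on $u$. Hence $\EE\Sigma(0)\ge3/4$. As $\Sigma(0)\le1$, we get $\PP(\Sigma(0)\ge1/2)\ge1/2$.

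A normal variable of variance at least $1/2$ falls in a given interval of length $1/2$ with probability less than $1/3$. Thus any estimator of $Z(0)$ errs by at least $1/4$ with probability at least $1/3$. With probability at least $1/6$, this happens while $(\mm_g,\mu_g)$ belongs to the class. By \eqref{target}, $\mathfrak R^2\ge\frac16(c_3a/4)^2$.
\end{proof}

The second lemma accounts for the measurement errors. If the tangent planes are more precise than the positions, we match two manifolds through their Gauss maps.

\begin{lemma}\label{lowernoise}
For every $h\in(0,1]$ we have $\mathfrak R\ge c\min\{1,\rho(h),\nu(h)\}$.
\end{lemma}

\begin{proof}
Let $a=c_4\min\{1,\rho(h),\nu(h)\}$, with $c_4$ small, and put $g(u)=ah^2\psi(u/h)/\|\psi\|_{\R^m}$. Then \eqref{band} holds, and $\|D^j(\chi g)\|\le Cah^{2-j}$ for $j=0,1,2$. The tensors $A$ of $\mm_g$ and $\mm_0$ differ by at least $ca$. It suffices to show that permitted errors can turn a sample from $(\mm_g,\mu_g)$ into an exact sample from a member of the class carried by $\mm_0$. The triangle inequality then gives the bound.

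Suppose $\eps\ge\delta$. Then $ah^2\le c_4\delta$ and $ah\le2c_4\eps$. Move each point vertically back to $\mm_0$. Its position changes by at most $ah^2\le\delta$, and its tangent projector by at most $Cah\le\eps$. The result is an exact sample from $\mu_0$.

Suppose $\eps<\delta$. Then $ah\le2c_4\delta$. Put $\Theta(u)=u+\nabla(\chi g)(u)$. For small $c_4$, this is a diffeomorphism of $\R^m$ that equals the identity outside $B_2$ and has $\det D\Theta\le2$. For $|u|\le2$, move the point of $\mm_g$ on the graph above $u$ to the point of the paraboloid above $\Theta(u)$. Both graphs have gradient $\Theta(u)$ at these points, so the tangent plane does not change. The position changes by at most $Cah\le\delta$. The image of $\mu_g$ has a smooth positive density on $\mm_0$, which is at least $3f_0/(2\sqrt2)\ge f_0$ above $B_1$. It therefore belongs to the class.
\end{proof}

Together, the two lemmas match Theorem \ref{upper}.

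\begin{theorem}\label{lower}
Let $1/n\le f_0\le(2\pi)^{-m}/4$. For all $\bR$, $\delta$, $\eps$ and $d>m$,
\[
\mathfrak R\ge c\,\Psi\big(c(nf_0)^{-1/m}\big),
\]
where $c>0$ depends only on $m$. This remains true if $T_p\mm$ is known and the class is restricted to closed $C^\infty$ manifolds with smooth positive densities.
\end{theorem}

\begin{proof}
Take $h_1$ from Lemma \ref{lowersample}. It suffices to show $\mathfrak R\ge c\Psi(h_1)$. Consider the condition $\rho(h)\ge\min\{1,\nu(h)\}$, which holds at $h=1$.

If it holds at $h_1$, then $\Psi(h_1)\le2\min\{1,\rho(h_1)\}$, and Lemma \ref{lowersample} applies. Otherwise, the sequence $\min\{2^jh_1,1\}$, $j\ge0$, has consecutive terms $h'<h\le2h'$ such that the condition fails at $h'$ and holds at $h$. Then
\[
\Psi(h_1)\le\min\{1,2\nu(h')\}\le8\min\{1,\nu(h)\}=8\min\{1,\rho(h),\nu(h)\},
\]
and Lemma \ref{lowernoise} applies. All the manifolds used are closed and smooth, carry smooth positive densities, and have the same tangent plane at $p$.
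\end{proof}

\subsection{Explicit Rates}

In this subsection the constants may also depend on $\bR$ and $f_0$.

\begin{coro}\label{explicit}
Let $1/n\le f_0\le(2\pi)^{-m}/4$ and $\delta\le1$.
\begin{itemize}
\item[(1)] \emph{($C^k$ classes.)} If $k\ge3$ and $R_k<\infty=R_{k+1}$, then
\[
\mathfrak R\asymp n^{-\frac{k-2}{m}}+\min\Big\{\delta^{\frac{k-2}{k}},\ (\delta+\eps)^{\frac{k-2}{k-1}}\Big\}.
\]
\item[(2)] \emph{(Gevrey and analytic classes.)} Let $R_k=Rk^{\alpha-1}$ for $k\ge3$, where $R,\alpha\ge1$. Then
\[
c\big(e^{-Cn^{1/(m\alpha)}}+\Delta\big)\le\mathfrak R\le C\big(e^{-cn^{1/(m\alpha)}}+\Delta\big),
\]
where $\Delta=0$ if $\delta=0$, and otherwise
\[
\Delta=\min\Big\{\delta\log^{2\alpha}\Big(e+\frac1\delta\Big),\ (\delta+\eps)\log^{\alpha}\Big(e+\frac1{\delta+\eps}\Big)\Big\}.
\]
\end{itemize}
The estimator of Section \ref{method} attains all these upper bounds.
\end{coro}

\begin{proof}
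By monotonicity, $\inf_{h\ge t}(\rho+\nu)$ is within a factor $2$ of $\rho(t)+\inf_{h>0}(\rho+\nu)$. The last infimum is the smaller of the values of
\[
\Upsilon_j(\sigma)=\inf_{h>0}\,[\rho(h)+\sigma h^{-j}]
\]
at $(j,\sigma)=(2,\delta)$ and at $(j,\sigma)=(1,\delta+\eps)$. For $\sigma$ bounded away from zero, so is $\Upsilon_j(\sigma)$. Hence only small $\sigma$ needs attention.

In case (1), $\rho(h)\asymp h^{k-2}$ on bounded intervals, so $\Upsilon_j(\sigma)\asymp\sigma^{(k-2)/(k-2+j)}$.

In case (2), $k!R_k^{k-1}$ lies between $(ck^\alpha)^k$ and $(Ck^\alpha)^k$. Minimizing over $k$ gives $\exp(-Ch^{-1/\alpha})\le\rho(h)\le\exp(-ch^{-1/\alpha})$ for small $h$. The choice $h=(c/\log(1/\sigma))^\alpha$ shows that $\Upsilon_j(\sigma)\le C\sigma\log^{j\alpha}(1/\sigma)$. Conversely, if $h\ge(2C/\log(1/\sigma))^\alpha$, then $\rho(h)\ge\sqrt\sigma$. For smaller $h$ we have $\sigma h^{-j}\ge c\sigma\log^{j\alpha}(1/\sigma)$. So $\Upsilon_j(\sigma)\asymp\sigma\log^{j\alpha}(1/\sigma)$. Now apply Theorems \ref{upper} and \ref{lower}.
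\end{proof}

Under the hypotheses of \cite{cao}, the unit of length and $f_0$ need not be known either.

\begin{coro}\label{smooth}
There is an estimator that uses only $m$, $p$ and $x_1,\dots,x_n$ and has the following property. Let $\mm$ be any embedded $C^\infty$ submanifold through $p$, with a sampling density that is continuous and positive at $p$. Then $\mse=O(n^{-a})$ for every $a>0$.
\end{coro}

\begin{proof}
Dilate the data about $p$ by $\log n$. Run the algorithm with $f_0=(\log n)^{-m-1}$, $\delta=0$ and $\eps=\infty$, and multiply the output by $\log n$.

Fix $k\ge3$. The dilation divides the $j$-th derivative of the graph map by $(\log n)^{j-1}$, and the density by $(\log n)^m$. So for large $n$, conditions (A1) and (A2) hold with $R_2=\dots=R_k=1$ and $R_{k+1}=\infty$. Theorem \ref{upper} gives
\[
\mse=O\Big((\log n)^2\big((\log n)^{m+1}/n\big)^{2(k-2)/m}\Big).
\]
The estimator does not depend on $k$, and $k$ is arbitrary.
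\end{proof}

\subsection{Comparison with Other Estimators}

Corollary \ref{smooth} has weaker hypotheses than the main theorem of \cite{cao}, uses less information, and gives a faster rate. Four derivatives already yield $\mse=O(n^{-4/m})$ in place of $O(n^{-4/(m+4)})$. The spiral, tori and ellipsoids simulated in \cite{cao} are analytic, so after a fixed dilation the bound $\exp(-cn^{1/m})$ applies to them. The price is a linear system whose size grows with $n$, whereas theirs is $m\times m$.

Corollary \ref{explicit}(1) also measures the value of the normals. They improve the order of the error exactly when $\delta\gg n^{-k/m}$ and $\eps\ll\delta^{(k-1)/k}$, for small $\delta$.

Theorem 4 of \cite{AL} gives the error bound $\max\{h^{k-2},\delta h^{-2}\}$ with $h\asymp(\log n/n)^{1/m}$, for normal noise of size $\delta\le h/4$. That bound holds at all sample points simultaneously, and the same rate is stated at a prescribed point. The exponent $(k-2)/m$ and its optimality without tangent data are theirs, and balancing their two terms leads to the familiar exponent $(k-2)/k$. For finite $k$, we remove the logarithm at a point, the knowledge of $k$ and the nonconvex optimization, and we find the sharp dependence on both $\delta$ and $\eps$. Their constants depend on $k$ and ours do not, which is what gives sharp rates for infinite smoothness. The results of \cite{CLY} concern unbounded Gaussian noise and are not comparable with ours.

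Lemma \ref{sampling} has precedents in approximation theory. The usual analysis of least squares at random points requires logarithmic oversampling \cite{CDL}, although for Sobolev functions of fixed order random points are known to lose nothing in suitable integral norms \cite{KS}. On a whole interval, stable polynomial fitting at equispaced or uniform random nodes needs about $N^2$ points \cite{PTK,XZ}. Rakhmanov \cite{Rakhmanov} showed that for equispaced nodes a constant multiple of $N$ points suffices in the interior. Our lemma is an interior estimate of this kind for perturbed random nodes in several variables. Confining the maximum of a polynomial by a weight is an idea from the theory of weighted polynomials \cite{MS}.

\section{Applications}\label{applications}

\subsection{Curvature Estimation}

The mean curvature vector is $\frac1m\operatorname{tr}A$. By the Gauss equation, the Riemann tensor is
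\[
(X,Y,Z,W)\mapsto\langle A(X,W),A(Y,Z)\rangle-\langle A(X,Z),A(Y,W)\rangle .
\]
Both $A$ and $\what A$ have norm at most $2m$, and each depends on its arguments only through their projections onto an $m$-dimensional subspace. Substituting $\what A$ for $A$ therefore changes either quantity by at most $C|\what A-A|$. So the bound of Theorem \ref{upper} holds for these curvatures, with constants independent of $d$.

\subsection{Estimation on the Whole Point Cloud}

Suppose that (A1) and (A2) hold at every point of $\mm$, and that $n\ge2$. Let $A_i$ be the tensor at $x_i$. Compute $\what A_i$ from the other $n-1$ observations, with base point $y_i$ and error level $2\delta$. The algorithm uses positions only through the differences $y_j-y_i$, and these are within $2\delta$ of $x_j-x_i$. Conditioning on $x_i$, Theorem \ref{upper} gives
\[
\frac1n\sum_{i=1}^n\EE|\what A_i-A_i|^2\le C\,\Psi(Ct_n)^2 .
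\]
In a Gevrey class with $\delta=0$, a factor $n$ is absorbed by the exponential. Thus $\EE\max_i|\what A_i-A_i|^2\le C\exp(-cn^{1/(m\alpha)})$, with constants as in Corollary \ref{explicit}.

For a general class, run the algorithm with $f_0/(2\log n)$ in place of $f_0$. Lemma \ref{holes} then applies with $2\lambda\log n$ in place of $\lambda$. So, with probability at least $1-C/n$, we have $S=1$ at every base point. On this event, Lemma \ref{oracle} and the choice of $N$ in the proof of Theorem \ref{upper} give
\[
\max_i|\what A_i-A_i|\le C\,\Psi\big(C(\log n)^{1/m}t_n\big).
\]
For $C^k$ classes and $\delta=0$, this is the simultaneous rate of \cite{AL}, obtained without knowing $k$.

\section{Discussions and Future Works}\label{discussion}

The upper and lower bounds differ only by constant factors in the error and in the sample size, uniformly over the smoothness class and the two error levels. Three questions remain outside their scope.

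\textbf{Constants}. We have not determined the constant in the exponent of Corollary \ref{explicit}(2). The values of $\gamma$, $r$ and $C_0$ given by the proof are very conservative, and we have made no numerical tests. A practical version would need a data-driven choice of them.

\textbf{Random Noise}. The upper bound covers any bounded noise, but Lemma \ref{lowernoise} uses errors that are not centered. We do not claim optimality in $\delta$ and $\eps$ for independent centered noise, where averaging can help.

\textbf{Global Classes}. Our classes constrain the manifold only in a fixed neighborhood of $p$. In the analytic case, the closed manifolds in the lower bound are analytic in that neighborhood and smooth elsewhere. It would be natural to prove the same lower bound under uniform analytic bounds on the whole manifold.

\appendix

\section{Charts over an Approximate Tangent Plane}\label{appchart}

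We prove Lemma \ref{chart}. The stability of such smoothness classes under inversion is classical \cite{Komatsu}. We include the majorant argument because the constants must not depend on $k$ or $d$.

\begin{proof}[Proof of Lemma \ref{chart}]
Take $r\le1/(160\sqrt m)$, so that $\|D\bar g\|\le1/20$ on $B_{4\sqrt m}$. The singular values of $E^\rt|_T$ lie in $[\sqrt{0.99},1]$, and \eqref{bilip} follows. Thus $\Phi$ is an injective local diffeomorphism with $\Phi(0)=0$, and it maps the boundary sphere to points of norm at least $3.6\sqrt m$. Its image therefore contains $B_{3\sqrt m}$. Also $\|D\Phi^{-1}\|\le2$ and $\|D\varphi\|\le2$.

\emph{Derivatives.} Fix $k\ge2$ with $R_k<\infty$, and put $\beta=rR_k$. Since $\bR$ is nondecreasing, $\|D^l\Phi\|\le\|D^l\bar g\|\le l!\,\beta^{l-1}$ for $2\le l\le k$. For a unit vector $\theta$, expand
\[
\Phi^{-1}(u+s\theta)=v+\sum_{j=1}^ka_js^j+o(s^k).
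\]
Then $|a_1|\le2$. Comparing coefficients after applying $\Phi$ gives, for $2\le j\le k$,
\[
D\Phi(v)a_j=-\sum_{l=2}^j\ \sum_{j_1+\dots+j_l=j}\frac{D^l\Phi(v)}{l!}(a_{j_1},\dots,a_{j_l}).
\]
By induction, $|a_j|\le\sigma_j\beta^{j-1}$, where the series $\sigma(s)=\sum_{j\ge1}\sigma_js^j$ solves $\sigma=2s+2\sigma^2/(1-\sigma)$. By the analytic implicit function theorem, $\sigma_j\le C_4^j$ for an absolute constant $C_4\ge1$. The same expansion bounds the coefficient of $s^k$ in $\varphi(u+s\theta)$ by $(1.1+\frac12)\sigma_k\beta^{k-1}$. For $r\le1/(2C_4^2)$ we conclude that
\begin{equation}\label{directional}
|\partial_\theta^k\varphi|\le k!\,R_k^{k-1}\quad\text{on }B_{3\sqrt m}.
\end{equation}
In particular, $|D^2\varphi|\le C$.

\emph{Approximation.} Jackson's theorem \cite[Chapter 4, Section 6]{Cheney} states the following. If $f\in C^k[-1,1]$ and $L\ge k$, then some polynomial of degree at most $L$ is uniformly within
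\[
\frac{(\pi/2)^k\,\|f^{(k)}\|_{[-1,1]}}{(L+1)L\cdots(L-k+2)}
\]
of $f$. The denominator is at least $((L+1)/e)^k$. On $[-2,2]$, with $L=N/2$, the error is therefore at most $(18/N)^k\|f^{(k)}\|_{[-2,2]}$.

Let $\mathcal V$ be the de la Vall\'ee Poussin mean of the Chebyshev partial sums on $[-2,2]$ of degrees $N/2,\dots,N-1$. It is linear, has norm at most $3$, and fixes polynomials of degree at most $N/2$. So its error is at most four times the bound above. Apply it in each variable, and put $Q_N=\mathcal V_1\cdots\mathcal V_m\varphi$. We have $I-\mathcal V_1\cdots\mathcal V_m=\sum_j\mathcal V_1\cdots\mathcal V_{j-1}(I-\mathcal V_j)$. Applying this to $\langle\varphi,\xi\rangle$ for all unit vectors $\xi\in\R^d$, and using \eqref{directional}, we obtain
\[
\|\varphi-Q_N\|_{[-2,2]^m}\le C(18/N)^kk!R_k^{k-1}\qquad(3\le k\le N/2).
\]
Write $\varphi-Q_N=\sum_{l\ge0}(Q_{2^{l+1}N}-Q_{2^lN})$, and apply Proposition \ref{bernstein}, rescaled to $B_2$, to each term. For $j\le2<k$ we have $\sum_l2^{l(j-k)}\le2$. Hence $Q=Q_N$ satisfies
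\[
\|D^j(\varphi-Q)\|_{B_1}\le CN^j(18/N)^kk!R_k^{k-1},\qquad j=0,1,2.
\]
If $k>N/2$, then $k!(18/N)^k\ge1$, and the same bound holds with $Q=0$. Choosing $k$ so that the infimum defining $\rho(18/N)$ is attained within a factor $2$ proves \eqref{approx}.
\end{proof}

\section{Polynomial Inequalities}\label{apppoly}

Both results in this appendix are known in substance. We derive the forms used above.

\begin{prop}\label{bernstein}
Let $F$ be a real polynomial on $\R^m$ of total degree at most $L$, where $L\ge1$. Then $\|F\|_{B_1}\le e^{4L}\|F\|_{B_{1/4}}$. For $|x|\le3/4$, a unit vector $\theta$ and $k\ge1$,
\[
|\partial_\theta^kF(x)|\le(11L)^k\|F\|_{B_1}.
\]
\end{prop}

\begin{proof}
Let $q$ be a polynomial of degree at most $L$ in one variable, and let $z\in\mathbb C$. Bernstein's growth lemma gives $|q(z)|\le|z+\sqrt{z^2-1}|^L\|q\|_{[-1,1]}$, for the branch of modulus at least $1$. Since $|z|+\sqrt{|z|^2+1}\le e^{|z|}$, we get $|q(z)|\le e^{L|z|}\|q\|_{[-1,1]}$.

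The first claim follows with $q(s)=F(su/4)$ and $z=4$. Cauchy's estimate on the circle of radius $k/L$ gives $|q^{(k)}(0)|\le(eL)^k\|q\|_{[-1,1]}$. The second claim follows with $q(s)=F(x+s\theta/4)$, because $4e<11$.
\end{proof}

The next inequality is a Remez inequality for discrete sets, of the type introduced by Yomdin \cite{Yomdin}. We deduce it from two published results about a nonzero real polynomial $F$ on $\R^m$ of total degree at most $L$ and a ball $B$ of radius $s$.

\begin{itemize}
\item Wongkew \cite{Wongkew}: if $L\eta\le s$, the points of $B$ within distance $\eta$ of $\{F=0\}$ have volume at most $CL\eta s^{m-1}$.
\item Brudnyi and Ganzburg \cite{BG}: if $X\subseteq B$ has positive measure, then $\|F\|_B\le(4m\operatorname{vol}B/\operatorname{vol}X)^L\|F\|_X$.
\end{itemize}

\begin{prop}\label{remez}
For every $c_1>0$ there are $c_2\in(0,1]$ and $C_2\ge2$, depending only on $m$ and $c_1$, with the following property. Let $U\subseteq B(x,s)$ be an $\eta/2$-separated set of at least $c_1(s/\eta)^m$ points, and let $1\le\kappa\le c_2s/\eta$. Then every real polynomial $F$ of total degree at most $\kappa$ satisfies $\|F\|_{B(x,s)}\le C_2^\kappa\|F\|_U$.
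\end{prop}

\begin{proof}
The balls $B(u,\eta/5)$, $u\in U$, are disjoint and lie in $B(x,2s)$. Their total volume is at least $c_15^{-m}\operatorname{vol}B_s$. Let $y>\|F\|_U$. By Wongkew's bound, those balls that meet the zero set of $F^2-y^2$ have total volume at most $C\kappa\eta s^{m-1}\le Cc_2s^m$. On each of the other balls $|F|<y$, by connectedness.

For small $c_2$, the set $\{|F|<y\}\cap B(x,2s)$ thus has volume at least $\frac12c_15^{-m}\operatorname{vol}B_s$. The Brudnyi--Ganzburg inequality gives $\|F\|_{B(x,2s)}\le C_2^\kappa y$. Now let $y$ decrease to $\|F\|_U$.
\end{proof}

\end{document}
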